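\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The least number of eigenvalues of a Laurent series]{Tropical roots, their separation, and the least number of eigenvalues of a matrix Laurent series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A80, 15A18, 47A56, 30C15}

\begin{abstract}
The eigenvalues of a matrix Laurent series in a suitable disk can be counted when two consecutive tropical roots have ratio at most $(1+2\kappa)^{-2}$, where $\kappa$ is the condition number of the coefficient at the vertex between them. We determine how far such results can be improved. Prescribe the spectral norms of all the coefficients and the condition numbers of finitely many. Under two nondegeneracy assumptions, and for all large $n$, the least number of nonzero finite eigenvalues of an $n\times n$ series with these data is exactly $n(k^+-k^-)$, where $k^\pm$ are the extreme indices at which Pellet's inequality holds. If it holds at no index, the series can be singular, or have no eigenvalues, or have any prescribed $n-O(1)$ eigenvalues and no others. We then fix $n$ and consider a single vertex. A two-circle version of the count survives when the threshold is multiplied by $1+\eps_0/n^2$, for an absolute constant $\eps_0>0$. Singular series first appear when it is multiplied by $1+(1+1/\kappa)\pi^2/n^2+O(n^{-3})$, and for a factor of this form the count can already be any integer.
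\end{abstract}

\maketitle

\section{Introduction}

The norms of the coefficients of a matrix-valued function are much cheaper to compute than its eigenvalues, and a long line of research asks what the former reveal about the latter. In 1881, Pellet observed that if one term of a scalar polynomial outweighs all the others on a circle, then its exponent is the number of roots inside that circle~\cite{pellet}. In 1924, Walsh proved a converse: this condition is necessary if the roots are to be separated in the same way for all choices of the phases of the coefficients~\cite{walsh}. Ostrowski later related the separation of the roots to the slopes of the Newton polygon~\cite{ostrowski}, that is, to what are now called tropical roots~\cite{gs}.

In 2013, Bini, Noferini and Sharify~\cite{bns} and Melman~\cite{melman} extended Pellet's theorem to matrix polynomials, and Itoh, Matsushima and Yamada have recently treated matrix power series~\cite{imy}. Bounds in terms of tropical roots were obtained by Akian, Gaubert and Sharify~\cite{ags} and by Noferini, Sharify and Tisseur~\cite{nst}. In 2021, Negri Porzio, Noferini and Robol~\cite{nnr} carried the latter over to regular $n\times n$ Laurent series $F(\lambda)=\sum_jB_j\lambda^j$ with finitely many negative powers. Let $k$ be a vertex of the Newton polygon, lying between the tropical roots $\alpha<\alpha'$. They proved that if
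\begin{equation}\label{eq:threshold}
\delta:=\alpha/\alpha'\le\bigl(1+2\kappa(B_k)\bigr)^{-2},
\end{equation}
then an explicit disk contains exactly $nk$ eigenvalues minus poles, and an explicit annulus around it contains no eigenvalue.

Diagonal examples show that the annulus may close up as soon as \eqref{eq:threshold} fails. This is a weak kind of optimality, because eigenvalues that meet on a circle are still there. One could hope that a smaller gap still forces $F$ to have roughly the right number of eigenvalues, or at least one, or at least to be regular. For Laurent series the question is a real one, as there is no degree to guarantee that eigenvalues exist.

We show that none of these hopes can be met independently of $n$, and we measure what can be gained for a given $n$. Suppose that all the norms $\norm{B_j}$ and finitely many condition numbers are prescribed, subject to the nondegeneracy assumptions (A1) and (A2) below. Theorem~\ref{thm:main} computes, for large $n$, the least possible number of eigenvalues: it is the number certified by Pellet's inequality. If that inequality never holds, then the data say nothing about the spectrum. For instance, any finite list of tropical roots violating \eqref{eq:threshold} at each vertex is realized by a matrix polynomial with constant nonzero determinant. For fixed $n$ and a single vertex, Theorems~\ref{thm:count} and~\ref{thm:singular} show that \eqref{eq:threshold} can be relaxed by a relative amount of order $n^{-2}$, if one gives up the exclusion annulus and counts on two circles, and by no more. The first of them detects eigenvalues that Pellet's inequality misses. To our knowledge, earlier converses concern only the exclusion annulus and its radii~\cite{walsh,bns}.

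Some of our tools are borrowed. Choosing phases so that a polygon closes is the device of Camion and Hoffman~\cite{ch}. Steering a vector slowly in the absence of a dominant direction is modelled on the perturbation technique of Ma\~n\'e, Bochi and Viana for linear cocycles~\cite{bv}. Sine test vectors are classical for the matrices $[\rho^{|i-j|}]$ of Kac, Murdock and Szeg\H{o}~\cite{kms}, and for nilpotent contractions~\cite{hh}.

Section~\ref{sec:data} describes the data and recalls what Pellet's inequality guarantees. In Section~\ref{sec:least} we construct series that have no further eigenvalues. Section~\ref{sec:size} studies the dependence on $n$.

\section{Tropical data and Pellet indices}\label{sec:data}

\subsection{Profiles}
Throughout, $\norm{\cdot}$ is the spectral norm and $\kappa(B)=\norm B\norm{B^{-1}}$. Let $F(\lambda)=\sum_{j\in\Z}B_j\lambda^j$, with $B_j\in\C^{n\times n}$, converge in $\Omega=\{R_1<|\lambda|<R_2\}$, where $0\le R_1<R_2\le\infty$. We call $F$ \emph{singular} if $\det F\equiv0$, and \emph{regular} otherwise. The \emph{eigenvalues} of a regular $F$ are the zeros of $\det F$ in $\Omega$, with multiplicity; thus $0$ and $\infty$ are never counted.

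We write $\nu_F(r)$ for the winding number of $\det F$ along $|\lambda|=r$, and we use this symbol only if the circle lies in $\Omega$ and contains no eigenvalue. The difference $\nu_F(r'')-\nu_F(r')$ is the number of eigenvalues between two circles. If $F$ is meromorphic in the disk, $\nu_F(r)$ is the count of eigenvalues minus poles used in~\cite{nnr}.

The Newton polygon of $F$ is the upper convex hull of the points $(j,\log\norm{B_j})$, and an edge of slope $-\log\alpha$ corresponds to the tropical root $\alpha$. If the edges corresponding to $\alpha<\alpha'$ meet at the vertex $k$, then
\begin{equation}\label{eq:vertex}
\norm{B_{k-l}}\le\norm{B_k}\,\alpha^{l},\qquad \norm{B_{k+l}}\le\norm{B_k}\,(\alpha')^{-l}\qquad(l\ge1).
\end{equation}

\begin{definition}[Profile]
A \emph{profile} consists of numbers $b_j\ge0$, $j\in\Z$, such that $\sum b_jr^j$ converges on a nonempty maximal open interval $(R_1,R_2)$; a finite set $S\subseteq\{j:b_j>0\}$; and numbers $\kappa_k\ge1$, $k\in S$. A series $F$ \emph{has this profile} if $\norm{B_j}=b_j$ for all $j$ and $\kappa(B_k)=\kappa_k$ for all $k\in S$. We put $a_k=b_k/\kappa_k$ for $k\in S$, and $a_j=0$ for $j\notin S$.
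\end{definition}

\begin{definition}[Pellet index]
An index $k\in S$ is a \emph{Pellet index}, with \emph{Pellet radius} $r\in(R_1,R_2)$, if
\begin{equation}\label{eq:pellet}
a_kr^k\ge\sum_{j\ne k}b_jr^j .
\end{equation}
\end{definition}

If $k<k'$ are Pellet indices with radii $r,r'$, then $r\le r'$, because $b_kx^k-b_{k'}x^{k'}$ is nonnegative at $r$ and nonpositive at $r'$. By \eqref{eq:vertex}, condition \eqref{eq:threshold} implies \eqref{eq:pellet} for $r=\sqrt{\alpha\alpha'}$. We make two assumptions on profiles.
\begin{enumerate}
\item[(A1)] The set $\{j:b_j>0\}$ has at least two elements, and their differences have greatest common divisor $1$.
\item[(A2)] For no $k\in S$ does \eqref{eq:pellet} hold with equality at $r=R_1>0$ or at $r=R_2<\infty$.
\end{enumerate}
If the divisor in (A1) is $q>1$, then $F(\lambda)=\lambda^sG(\lambda^q)$ and one can study $G$ instead. Assumption (A2) is void for polynomials and, more generally, for series converging in $\C\setminus\{0\}$.

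\subsection{What a Pellet index guarantees}
The next lemma is essentially the matrix Pellet theorem~\cite{bns,melman,imy}. We include a proof because we allow equality in \eqref{eq:pellet} and do not assume regularity.

\begin{lemma}\label{lem:pellet}
Let $F$ be an $n\times n$ series whose profile satisfies (A1) and has a Pellet index $k$ with radius $r$. Then $F$ is regular, and $\nu_F(r')\le nk\le\nu_F(r'')$ for $r'<r<r''$. In particular, if $k^-\le k^+$ are Pellet indices, then $F$ has at least $n(k^+-k^-)$ eigenvalues.
\end{lemma}

\begin{proof}
We may assume $k=0$ and $r=1$. If $F$ is singular, Cramer's rule gives a nonzero analytic vector $v=\sum v_j\lambda^j$ on $\Omega$ with $Fv=0$. The numbers $w_j=\norm{v_j}$ tend to zero as $|j|\to\infty$, and $a_0w_j\le\sum_{l\ne0}b_lw_{j-l}$. Fix $l\ne0$ with $b_l>0$. By \eqref{eq:pellet}, if $w$ is maximal at $j$, then it is also maximal at $j-l$. Iterating contradicts the decay of $w$, so $F$ is regular.

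For $0\le t<1$, the series $F_t=B_0+t\sum_{j\ne0}B_j\lambda^j$ is invertible on the unit circle. Hence $\nu_{F_t}(1)=0$ and $\nu_{F_t}(r')\le0\le\nu_{F_t}(r'')$. For $t$ close to $1$, the last two winding numbers are those of $F$.
\end{proof}

The following example shows how abruptly the conclusion can fail.

\begin{example}
Let $n\ge3$, let $Z$ be the $n\times n$ upper shift matrix, and put
\[
P(\lambda)=t\,(Z+e_ne_1^T)+\lambda I+t\lambda^2Z^T .
\]
If $0<t\le1/2$, then $1$ is a Pellet index, and $P$ has at least $n$ eigenvalues in the closed unit disk. Expanding in the corner entry gives
\[
\det P(\lambda)=\lambda^n\det\bigl(I+t(Z+Z^T)\bigr)+(-1)^{n-1}t^n .
\]
The first term vanishes for $t=1/(2\cos\frac{\pi}{n+1})=1/2+O(n^{-2})$. For this $t$, there are no eigenvalues at all.
\end{example}

\section{The least number of eigenvalues}\label{sec:least}

The aim of this section is to show that Lemma~\ref{lem:pellet} is attained for every profile satisfying (A1) and (A2), once $n$ is large. Until Section~\ref{sec:mainthm} we consider a \emph{polynomial profile}: $b_j=0$ unless $0\le j\le d$, $b_0b_d>0$, and (A1) holds. Then $0$ is a Pellet index if and only if $a_0>0$, and $d$ is one if and only if $a_d>0$.

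\subsection{Matrix polynomials from periodic recurrences}
A \emph{row} is a vector $c=(c_0,\dots,c_d)\in\C^{d+1}$. It is \emph{admissible} if $a_m\le|c_m|\le b_m$ for all $m$. A \emph{word} is a finite list of rows $W=(c^0,\dots,c^{n-1})$, which we identify with the recurrence
\begin{equation}\label{eq:rec}
\sum_{m=0}^dc^i_m\,u_{i+m}=0\qquad(0\le i<n).
\end{equation}
If all $c_d^i$ are nonzero, then \eqref{eq:rec} defines the $d\times d$ \emph{monodromy matrix}
\[
M_W:(u_0,\dots,u_{d-1})\mapsto(u_n,\dots,u_{n+d-1}).
\]
Concatenating words multiplies these matrices. For $n>d$ we also define an $n\times n$ matrix polynomial $P_W$ by
\[
\bigl(P_W(\lambda)x\bigr)_i=\sum_{m=0}^dc^i_m\lambda^mx_{i+m},
\]
where the indices of $x$ run over $0,\dots,n-1$ and are read modulo $n$.

The coefficient of $\lambda^m$ in $P_W$ is a diagonal matrix times a permutation, so its singular values are the numbers $|c_m^i|$. Put $\overline c=(b_0,\dots,b_d)$, and let $\underline c$ be obtained from $\overline c$ by replacing $b_m$ with $a_m$ for $m\in S$. If $W$ is admissible and contains $\overline c$ and $\underline c$, then $P_W$ has the given profile.

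The \emph{mirror image} $W^\sharp$ is obtained by reversing the order of the rows and of the entries in each row. Up to row and column permutations, $P_{W^\sharp}(\lambda)=\lambda^dP_W(1/\lambda)$.

\begin{lemma}\label{lem:floquet}
Let $W$ be a word of length $n>d$. If all $c^i_d$ are nonzero, then
\begin{equation}\label{eq:floquet}
\det P_W(\lambda)=\pm\Bigl(\prod_ic^i_d\Bigr)\det(\lambda^nI-M_W).
\end{equation}
In general, let $V$ be a word for which $M_V$ is defined and $\rank M_V\le d-k$. If $V$ occurs as a block of consecutive rows of $W$, then $\lambda^{nk}$ divides $\det P_W$. If $V^\sharp$ does, then $\deg\det P_W\le n(d-k)$.
\end{lemma}

\begin{proof}
The two sides of \eqref{eq:floquet} have degree $nd$ and, for a suitable fixed sign, the same leading coefficient. If $\lambda^n\ne0$ is an eigenvalue of $M_W$, then \eqref{eq:rec} has a nonzero solution with $u_{n+j}=\lambda^nu_j$ for $0\le j<d$, and $x_j=\lambda^{-j}u_j$ is a null vector of $P_W(\lambda)$. This proves \eqref{eq:floquet} when $M_W$ has $d$ distinct nonzero eigenvalues. That case covers a nonempty open set of words, and both sides are rational in the entries, so \eqref{eq:floquet} always holds.

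If $V$ occurs in $W$ and all $c^i_d$ are nonzero, then $\rank M_W\le d-k$ and \eqref{eq:floquet} gives the divisibility. It extends by continuity to the case where some $c_d^i$ outside $V$ vanish. The last claim follows by considering $W^\sharp$.
\end{proof}

\subsection{Lowering the rank of the monodromy matrix}
We need two elementary lemmas. The first says that the existence of an admissible recurrence for a given sequence depends only on the moduli of its terms.

\begin{lemma}\label{lem:polygon}
Suppose that $u\in\C^{d+1}$ satisfies
\begin{equation}\label{eq:polygon}
a_m|u_m|\le\sum_{l\ne m}b_l|u_l|\qquad(0\le m\le d).
\end{equation}
Then $\sum_mc_mu_m=0$ for some admissible row $c$.
\end{lemma}

\begin{proof}
Consider the lengths $b_m|u_m|$. If one of them exceeds the sum of the others, reduce it to that sum; by \eqref{eq:polygon}, it is still at least $a_m|u_m|$. The resulting lengths are the sides of a closed, possibly degenerate, polygon in $\C$. Choose $c_m$ so that $c_mu_m$ is the $m$th side, with $c_m=b_m$ if $u_m=0$.
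\end{proof}

\begin{lemma}\label{lem:moduli}
Let $q(z)=\sum_{m=1}^dc_mz^m$ with $c_d\ne0$ and $\gcd\{m:c_m\ne0\}=1$. There are arbitrarily small $c_0\ne0$ such that the $d$ roots of $c_0+q(z)$ have pairwise distinct moduli.
\end{lemma}

\begin{proof}
Let $c_0$ range over a small disk that avoids $0$ and the critical values of $-q$. The roots $z_1,\dots,z_d$ are then distinct, nonzero, nonconstant analytic functions of $c_0$. If $z_s/z_t$ were a constant $\omega$ for some $s\ne t$, then $q(\omega z)\equiv q(z)$. This forces $\omega=1$, a contradiction. By the open mapping theorem, each of the finitely many sets $\{|z_s/z_t|=1\}$ is nowhere dense.
\end{proof}

For a row $c$ as in Lemma~\ref{lem:moduli}, the solutions of $\sum_mc_mu_{i+m}=0$ are $u_j=\sum_s\gamma_sz_s^j$. Thus a nonzero solution has $u_j\ne0$ for large $j$, and $|u_{j+1}/u_j|$ tends to the largest $|z_s|$ with $\gamma_s\ne0$.

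\begin{proposition}\label{prop:rank}
Suppose $a_d>0$, and let $k$ be the smallest Pellet index. There is an admissible word $V$ with $\rank M_V\le d-k$.
\end{proposition}

\begin{proof}
We may assume $k\ge1$, so that $a_0=0$. Since $b_0>0$, the index $k$ has a smallest Pellet radius $r_*>0$, and the radii of larger Pellet indices are at least $r_*$. Therefore
\begin{equation}\label{eq:strict}
a_mr^m<\sum_{l\ne m}b_lr^l\qquad(0<r<r_*,\ 0\le m\le d).
\end{equation}
By (A1) and Lemma~\ref{lem:moduli}, there is an admissible row $c^*=(c_0,b_1,\dots,b_d)$, with $0<|c_0|<b_0$, whose roots satisfy $0<|z_1|<\dots<|z_d|$. Rouch\'e's theorem on $|z|=r_*$ gives $|z_k|<r_*$. Let $E\subseteq\C^d$ be the $k$-dimensional space spanned by $(1,z_s,\dots,z_s^{d-1})$ for $s\le k$.

We claim that every nonzero $x\in E$ is annihilated by the monodromy matrix of some admissible word. Extend $x$ to a solution $(u_j)$ of the recurrence with constant row $c^*$. Then $|u_{j+1}/u_j|\to\varrho$ for some $\varrho\in(0,r_*)$. Choose $\eta\in(0,\varrho)$ so small that $b_m\eta^m\le b_0$ for all $m\ge1$. By \eqref{eq:strict} and compactness, there is $\tau>0$ such that \eqref{eq:polygon} holds for every vector with nonzero entries whose $d$ consecutive ratios, in modulus, all lie within $\tau$ of a single $r\in[\eta,\varrho]$.

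Take $J\ge d$ such that $|u_{j+1}/u_j|$ is within $\tau/2$ of $\varrho$ for $j\ge J-d$. Keep $u_0,\dots,u_J$ and replace the rest of the sequence as follows. First use ratios $u_{j+1}/u_j$ that decrease from $\varrho$ to $\eta$ in steps of at most $\tau/(2d)$. Then use $d$ ratios equal to $\eta$. Finally append $d$ zeros. Each window of $d+1$ consecutive terms of this finite sequence is of one of three types.
\begin{enumerate}
\item It lies within $u_0,\dots,u_J$. Then it is annihilated by $c^*$.
\item It extends past $u_J$ and contains no zero. Then it satisfies \eqref{eq:polygon}, by the choice of $\tau$.
\item It is a multiple of $(1,\eta,\dots,\eta^p,0,\dots,0)$. Then it satisfies \eqref{eq:polygon}, because $a_0=0$ and $a_m\eta^m\le b_0$ for $m\ge1$.
\end{enumerate}
By Lemma~\ref{lem:polygon}, every window is annihilated by an admissible row, whose last entry is nonzero because $a_d>0$. These rows form a word whose monodromy matrix maps $x$ to the final $d$ zeros. This proves the claim.

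Now start from the empty word. If the current word $V$ has $\rank M_V>d-k$, then the range of $M_V$ contains a nonzero $x\in E$. Appending a word that annihilates $x$ lowers the rank. We are done after at most $k$ steps.
\end{proof}

\subsection{The extremal series}\label{sec:mainthm}
We can now treat general profiles.

\begin{theorem}[Least number of eigenvalues]\label{thm:main}
For every profile satisfying (A1) and (A2) there is $n_0$ such that the following holds for all $n\ge n_0$.
\begin{enumerate}
\item Suppose that there is a Pellet index, and let $k^-$ and $k^+$ be the smallest and the largest. Then every $n\times n$ series with this profile is regular, and the least number of eigenvalues of such a series is exactly $n(k^+-k^-)$.
\item Suppose that there is no Pellet index. Then, for every polynomial $g$ of degree at most $n-n_0$, including $g=0$, some $n\times n$ series $F$ with this profile satisfies
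\[
\det F(\lambda)=\gamma\lambda^sg(\lambda),\qquad \gamma\ne0,\quad s\in\Z .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first consider polynomial profiles. If $a_d=0$, we may apply Proposition~\ref{prop:rank} after raising $a_d$ to $b_d$. Rows that are admissible after this change were admissible before, and the only new Pellet index is $d$.

\emph{Polynomial profiles, case (1).} Proposition~\ref{prop:rank} gives an admissible word $V_0$ with $\rank M_{V_0}\le d-k^-$. The reversed profile, with data $a_{d-m}$ and $b_{d-m}$, has smallest Pellet index $d-k^+$. So it has an admissible word $V_1$ with $\rank M_{V_1}\le k^+$. For large $n$, let
\[
W=(V_0,\ V_1^\sharp,\ \underline c,\ \overline c,\dots,\overline c)
\]
have length $n$. Then $P_W$ has the given profile. By Lemma~\ref{lem:floquet}, its determinant is divisible by $\lambda^{nk^-}$ and has degree at most $nk^+$. Together with Lemma~\ref{lem:pellet}, this proves the assertion.

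\emph{Polynomial profiles, case (2).} Here $a_0=a_d=0$, and Proposition~\ref{prop:rank} gives an admissible word $V$ with $M_V=0$. Its length is at least $d$, since each row lowers the rank by at most one. Choose an admissible row $c^\circ=(c_0,b_1,\dots,b_{d-1},b_d/2)$ as in Lemma~\ref{lem:moduli}, and let
\[
W=(\overline c,\ \underbrace{c^\circ,\dots,c^\circ}_{\ell},\ \underline c,\ \overline c,\ V)
\]
have length $n$. Then $P_W$ has the given profile and, by \eqref{eq:floquet},
\begin{equation}\label{eq:monomial}
\det P_W(\lambda)=\gamma_0\lambda^{nd},\qquad\gamma_0\ne0 .
\end{equation}

Define $u$ by $u_0=\dots=u_{d-1}=0$, $u_d=1$, and \eqref{eq:rec} for $1\le i<n$. Since $M_V=0$, we have $u_n=\dots=u_{n+d-1}=0$. Hence the vector $x(\lambda)=(\lambda^{-j}u_j)_{0\le j<n}$ satisfies $P_W(\lambda)x(\lambda)=b_de_0$. By the observation after Lemma~\ref{lem:moduli}, there is $J>d$, independent of $\ell$, such that $u_j\ne0$ for $J\le j\le\ell+d$.

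Row $0$ of the leading coefficient of $P_W$ is $b_de_d^T$. Replace it by $y^T$, where $y$ is supported on $J\le j\le\ell+d$ and $\norm y\le b_d/2$, and call the result $F$. The new leading coefficient is, up to permutations, the direct sum of two blocks. The block formed by rows $0,\dots,\ell$ has norm at most $b_d/2+\norm y\le b_d$, and the other block has norm $b_d$. As $d\notin S$, the profile is unchanged. Since $F=P_W+\lambda^de_0(y-b_de_d)^T$ and $\lambda^dx_d=1$,
\[
\det F=\det P_W\,\Bigl(1+\frac{\lambda^d(y-b_de_d)^Tx}{b_d}\Bigr)
=\frac{\gamma_0}{b_d}\,\lambda^{nd+d}\sum_{j=J}^{\ell+d}y_ju_j\lambda^{-j}.
\]
For any $g$ of degree at most $\ell+d-J$, we can choose $y$ so that the sum is a small nonzero multiple of $\lambda^{-\ell-d}g(\lambda)$. As $n-\ell$ is fixed, this proves the assertion.

\emph{General profiles.} Truncate the profile by setting $b_j=0$ for $|j|>N$. For large $N$ the truncation retains $S$ and (A1), and we claim that it has the same Pellet indices. None is lost. Suppose that $k\in S$ is not a Pellet index of the original profile. Then \eqref{eq:pellet} fails for every $r>0$. Indeed, outside $[R_1,R_2]$ its right-hand side is infinite; at an endpoint, equality is excluded by (A2), and a strict inequality would persist at nearby interior points. Moreover, there are positive $b_j$ on both sides of $k$, as otherwise \eqref{eq:pellet} would hold for very large or very small $r$. So, for large $N$, the sets of Pellet radii of $k$ for the truncations are compact and decreasing, with empty intersection. They are therefore eventually empty, which proves the claim.

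Fix such an $N$. Up to a shift of the indices, the truncation is a polynomial profile. Let $P_1$ and $P_2$ be Laurent polynomials with the truncated profile, of sizes $n_1+n_2=n$, and let $H$ be an $n_1\times n_2$ matrix of norm one. Then
\[
F(\lambda)=\begin{bmatrix}P_1(\lambda)&\sum_{|j|>N}b_j\lambda^jH\\0&P_2(\lambda)\end{bmatrix}
\]
has the original profile, and $\det F=\det P_1\det P_2$. In case (1), take both $P_i$ extremal and use Lemma~\ref{lem:pellet} again. In case (2), take $P_2$ of fixed size with monomial determinant, and let $P_1$ realize $g$.
\end{proof}

Thus a profile satisfying (A1) and (A2) guarantees regularity in all sizes if and only if it has a Pellet index. It guarantees even a single eigenvalue in all sizes if and only if it has two. The theorem says nothing new about polynomials whose first and last coefficients are known to be invertible; its content lies in the cases where they may be singular, or where the series is infinite. For the threshold \eqref{eq:threshold} it has the following consequence.

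\begin{corollary}\label{cor:unimodular}
Let $\kappa_1,\dots,\kappa_p\ge1$ and $0<\alpha_1<\dots<\alpha_{p+1}$ satisfy
\[
\delta_i:=\alpha_i/\alpha_{i+1}>(1+2\kappa_i)^{-2}\qquad(1\le i\le p).
\]
For all large $n$, there is an $n\times n$ matrix polynomial with constant nonzero determinant whose tropical roots are $\alpha_1,\dots,\alpha_{p+1}$, and whose coefficient at the vertex between $\alpha_i$ and $\alpha_{i+1}$ has condition number $\kappa_i$. All its other coefficients, except the first and the last, can be taken to be multiples of unitary matrices.
\end{corollary}

\begin{proof}
Choose $m$ so that $2\sum_{l=1}^m\delta_i^{l/2}>1/\kappa_i$ for all $i$; the hypothesis says precisely that this is possible. Let $d=(p+1)m$, $b_0=1$, and $b_{j+1}=b_j/\alpha_i$ for $(i-1)m\le j<im$. Take $S=\{1,\dots,d-1\}$, with condition number $\kappa_i$ at $im$ and $1$ elsewhere. For $k=im$ and $1\le l\le m$,
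\[
b_{k-l}r^{-l}+b_{k+l}r^l\ge2b_k\delta_i^{l/2},
\]
so $k$ is not a Pellet index. The other $k\in S$ satisfy $b_{k-1}r^{-1}+b_{k+1}r\ge2b_k$, so they are not Pellet indices either. Let $W$ be the word in \eqref{eq:monomial} for the reversed profile. Then $P_{W^\sharp}$ has the required properties.
\end{proof}

\section{The dependence on the size}\label{sec:size}

Theorem~\ref{thm:main} leaves room for improvements of \eqref{eq:threshold} that depend on $n$. We now determine their order, at a single vertex. For $\kappa\ge1$ and $0<\delta<1$, let $\mathcal C_n(\kappa,\delta)$ be the class of $n\times n$ Laurent series with
\[
\norm{B_0}=1,\qquad\kappa(B_0)\le\kappa,\qquad\norm{B_l}\le\delta^{|l|/2}\quad(l\ne0).
\]
If $F$ has a vertex $k$ between $\alpha$ and $\alpha'$, with $B_k$ invertible, and $r=\sqrt{\alpha\alpha'}$, then \eqref{eq:vertex} gives
\begin{equation}\label{eq:scaling}
\frac{F(r\lambda)}{\norm{B_k}(r\lambda)^k}\in\mathcal C_n\bigl(\kappa(B_k),\alpha/\alpha'\bigr).
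\end{equation}
This normalization subtracts $nk$ from the winding numbers.

\subsection{Counting eigenvalues beyond the threshold}
In this subsection we let $0<\eps_0\le0.04$, $\delta=(1+2\kappa)^{-2}(1+\eps_0/n^2)$, and $\rho=\sqrt\delta\le0.34$. For $F\in\mathcal C_n(\kappa,\delta)$ we write
\[
G=B_0^{-1}F=I+\sum_{l\ne0}G_l\lambda^l,\qquad\norm{G_l}\le K_l:=\kappa\rho^{|l|}.
\]
Then $K_1\ge1/3$ and
\[
\sum_{l\ne0}K_l=\frac{2\kappa\rho}{1-\rho}=1+\eps,\qquad
0\le\eps=\frac{(1+2\kappa)\rho-1}{1-\rho}\le\frac{\eps_0}{n^2}.
\]
In particular $\kappa\rho\le0.52$. It follows that $\norm{G(\lambda)}\le3$ for $|\lambda|=1$, and $\norm{G(\lambda)}\le8$ for $1/2\le|\lambda|\le2$.

For a real square-summable sequence $w$ indexed by $\Z$ or by $\Z/N\Z$, put $(\nabla w)_j=w_{j+1}-w_j$. Writing $2w_jw_{j+l}=w_j^2+w_{j+l}^2-(w_{j+l}-w_j)^2$ and keeping the last term only for $l=\pm1$, we obtain
\begin{equation}\label{eq:energy}
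\sum_j\sum_{l\ne0}K_lw_jw_{j+l}\le(1+\eps)\norm w^2-\tfrac13\norm{\nabla w}^2 .
\end{equation}
Our first use of this inequality is a quantitative form of regularity.

\begin{lemma}\label{lem:det}
There is a point $z_0$ with $|z_0|=1$ and $|\det G(z_0)|\ge108^{-n}$.
\end{lemma}

\begin{proof}
Let $N=2n$ and $G_0=I$. Let $X$ be the block circulant matrix with blocks $X_{ij}=\sum_{l\equiv j-i\ (N)}G_l$, for $0\le i,j<N$. It is unitarily similar to the direct sum of the matrices $G(z)$ with $z^N=1$. Delete block row and column $0$, and write the result as $I-A$. Then
\[
\norm{A_{ij}}\le\widehat K_{ij}:=\sum_{l\equiv j-i\ (N),\ l\ne0}K_l\qquad(1\le i,j<N).
\]
Let $L$ be the tridiagonal matrix of order $N-1$ with diagonals $-1,2,-1$. It has determinant $N$, and its smallest eigenvalue is $4\sin^2(\pi/2N)\ge n^{-2}$. Applying \eqref{eq:energy} to sequences on $\Z/N\Z$ with $w_0=0$ gives
\[
I-\widehat K\succeq\tfrac13L-\eps I\succeq\tfrac16L .
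\]
So the symmetric nonnegative matrix $\widehat K$ has spectral radius less than one. Since $|\tr A^m|\le n\tr\widehat K^m$, the series $\log\det(I-A)=-\sum_{m\ge1}\tr A^m/m$ yields
\[
|\det(I-A)|\ge\det(I-\widehat K)^n\ge6^{-2n^2}.
\]

The left-hand side is at most the product of the $2n^2-n$ largest singular values of $X$. The $n$ omitted singular values belong to at most $n$ of the $2n$ matrices $G(z)$, so we can select $n$ of these matrices with no singular value omitted. The product has fewer than $n^2$ other factors, each at most $3$. Hence the selected determinants have a product of modulus at least $108^{-n^2}$.
\end{proof}

We also need the Gohberg--Krein index formula~\cite[Chapter~6]{bs}. If $G$ is continuous and invertible on a circle, then the block Toeplitz operator $v\mapsto\mathsf P_+(Gv)$ is Fredholm on the $\C^n$-valued Hardy space $H^2$ of the enclosed disk, and its index is minus the winding number of $\det G$. Here $\mathsf P_+$ discards the negative powers.

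\begin{theorem}[Counting beyond the threshold]\label{thm:count}
There is an absolute constant $\eps_0>0$ with the following property. Let the $n\times n$ Laurent series $F$ have a vertex $k$ between the tropical roots $\alpha<\alpha'$, with $B_k$ invertible, and put $r=\sqrt{\alpha\alpha'}$. If
\begin{equation}\label{eq:relaxed}
\alpha/\alpha'\le\bigl(1+2\kappa(B_k)\bigr)^{-2}\bigl(1+\eps_0/n^2\bigr),
\end{equation}
then $F$ is regular, and $\nu_F(r')\le nk\le\nu_F(r'')$ for $r'\le r/2$ and $r''\ge2r$. In particular, if \eqref{eq:relaxed} holds at two vertices $k_1<k_2$, with radii $r_1$ and $r_2$, then $F$ has at least $n(k_2-k_1)$ eigenvalues in $r_1/2\le|\lambda|\le2r_2$.
\end{theorem}

\begin{proof}
By \eqref{eq:scaling}, and since the classes grow with $\delta$, we may work with $G$ as above. It is regular by Lemma~\ref{lem:det}. It suffices to find $R\le2$ with $\nu_G(R)\ge0$, because the other inequality follows by considering $G(1/\lambda)$. Below, $C_1$ and $C_2$ are absolute constants, independent of $\eps_0$.

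The function $U=n\log8-\log|\det G|$ is superharmonic near the closed annulus $1/2\le|\lambda|\le2$ and nonnegative on it, and $U(z_0)\le n\log864$. The harmonic measure of this annulus, seen from a point of the unit circle, has a density bounded below by an absolute constant. Hence the mean of $U$ over $|\lambda|=2$ is $O(n)$. By Jensen's formula, circular means depend continuously on the radius. So there is $R\in(3/2,2]$ such that the circle $|\lambda|=R$ contains no eigenvalue and the mean of $U$ over it is at most $C_1n$.

Suppose that $\nu_G(R)<0$. By the index formula, there is a nonzero $v=\sum_{j\ge0}v_j\lambda^j$ in $H^2$ of the disk $|\lambda|<R$ such that $y=Gv$ has only negative powers. Put $w_j=\norm{v_j}$, with $w_j=0$ for $j<0$, and scale $v$ so that $\max_jw_j=1$. We show that $w$ must be both spread out and concentrated.

First, $w_j\le\sum_{l\ne0}K_lw_{j+l}$ for all $j$. Multiplying by $w_j$, summing, and using \eqref{eq:energy}, we get $\norm{\nabla w}^2\le3\eps\norm w^2$. Therefore
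\begin{equation}\label{eq:spread}
1=\max_jw_j^2\le\sum_j|w_{j+1}^2-w_j^2|\le2\norm w\norm{\nabla w}\le2\sqrt{3\eps}\,\norm w^2 .
\end{equation}

Second, the coefficient of $\lambda^{-m}$ in $y$ has norm at most $\sum_{j\ge0}K_{m+j}=\kappa\rho^m/(1-\rho)$. On $|\lambda|=R$ this gives
\[
\norm y\le\frac{\kappa\rho}{(1-\rho)^2}=\frac{1+\eps}{2(1-\rho)}<1,
\qquad
\norm v\le\norm{G^{-1}}\le\frac{\norm G^{n-1}}{|\det G|}\le e^U .
\]
The logarithm of the modulus of an $H^2$ function is bounded by the Poisson integral of its boundary values. Apply this to $\xi^*v$ for unit vectors $\xi$. On $|\lambda|=5/4$ the Poisson kernel is at most $11$, so $\log\norm v\le11C_1n$ there. Cauchy's estimate now gives
\[
w_j\le\min\bigl\{1,\ e^{11C_1n}(4/5)^j\bigr\},
\]
and so $\norm w^2\le C_2n$. With \eqref{eq:spread}, we obtain $1\le2\sqrt{3\eps_0}\,C_2$. This is false if $\eps_0$ is small enough.
\end{proof}

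The next example shows that Theorem~\ref{thm:count} goes beyond Pellet's inequality. It also shows that the finiteness of $S$ cannot be dropped from Theorem~\ref{thm:main}.

\begin{example}\label{ex:infinite}
Let $\delta_i=(1+1/i)/9$, $\alpha_1=1$, and $\alpha_{i+1}=\alpha_i/\delta_i$ for $i\ge1$. Choose increasing integers $m_i$ with $2\sum_{l=1}^{m_i}\delta_i^{l/2}>1$, and put $k_i=m_1+\dots+m_i$, $k_0=0$. Let $b_0=1$ and $b_{j+1}=b_j/\alpha_i$ for $k_{i-1}\le j<k_i$. Consider entire functions $F$ with $\norm{B_j}=b_j$ for $j\ge0$ and $\kappa(B_{k_i})=1$ for all $i\ge1$. As in Corollary~\ref{cor:unimodular}, \eqref{eq:pellet} holds at none of the $k_i$. However, for each $n$, \eqref{eq:relaxed} holds at $k_i$ as soon as $i\ge n^2/\eps_0$. So every such $F$, of any size, is regular and has infinitely many eigenvalues.
\end{example}

\subsection{The threshold for singularity}
It remains to show that the order $n^{-2}$ is best possible. For $0<\rho<1$, let
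\[
\Pi_\rho(\theta)=\sum_{l\ne0}\rho^{|l|}e^{\mathrm il\theta}=\frac{2\rho\cos\theta-2\rho^2}{1-2\rho\cos\theta+\rho^2}.
\]
The inequality $\kappa\Pi_\rho(\theta)\ge1$ is equivalent to $(1+2\kappa)\rho^2-2(1+\kappa)\rho\cos\theta+1\le0$. For $0\le\theta\le\pi/6$, the smaller root of this quadratic is $\sqrt{\Delta(\kappa,\theta)}$, where
\[
\Delta(\kappa,\theta)=\Bigl((1+\kappa)\cos\theta+\sqrt{\kappa^2-(1+\kappa)^2\sin^2\theta}\Bigr)^{-2}.
\]
This function decreases in $\kappa$ and increases in $\theta$. As $\theta\to0$, uniformly in $\kappa\ge1$,
\begin{equation}\label{eq:expansion}
\Delta(\kappa,\theta)=(1+2\kappa)^{-2}\bigl(1+(1+1/\kappa)\theta^2+O(\theta^4)\bigr).
\end{equation}

\begin{theorem}[Threshold for singularity]\label{thm:singular}
Let $n\ge20$, $\kappa\ge1$, and $0<\delta<1$.
\begin{enumerate}
\item If $\delta<\Delta(\kappa,\pi/(n+5))$, then every $F\in\mathcal C_n(\kappa,\delta)$ is regular.
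\item If $\delta\ge\Delta(\kappa,\pi/n)$, then for every scalar series $g=\sum_lg_l\lambda^l$ with $g_l=O(\delta^{|l|/2})$ there is $F\in\mathcal C_n(\kappa,\delta)$ with $\det F=\gamma g$ for some $\gamma\ne0$.
\end{enumerate}
Consequently, uniformly in $\kappa$, the infimum of the $\delta$ for which $\mathcal C_n(\kappa,\delta)$ contains a singular series is
\[
\frac1{(1+2\kappa)^2}\Bigl(1+\Bigl(1+\frac1\kappa\Bigr)\frac{\pi^2}{n^2}+O(n^{-3})\Bigr).
\]
\end{theorem}

\begin{proof}
(1) Put $N=n+1$, $\phi=\pi/(N+4)$, and $\rho=\sqrt\delta$. Then $\kappa\Pi_\rho(\phi)<1$ and $\rho<\sqrt{\Delta(1,\pi/25)}<0.34$. Suppose that $F$ is singular, and choose a nonzero null vector $x_z$ of $F(z)$ for each $N$th root of unity $z$. As $N>n$, there is a nontrivial relation $\sum_z\gamma_zx_z=0$. The sequence $v_j=\sum_z\gamma_zz^jx_z$ is nonzero and $N$-periodic, and it satisfies $v_0=0$ and $\sum_lB_lv_{j+l}=0$. Hence $w_j=\norm{v_j}$ satisfies
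\begin{equation}\label{eq:sub}
w_0=0,\qquad w_j\le\kappa\sum_{i\ne j}\rho^{|i-j|}w_i .
\end{equation}

Let $h$ be the even $N$-periodic sequence with $h_0=0$ and $h_j=\sin((j+2)\phi)>0$ for $1\le j<N$. We compare it with $\sin((i+2)\phi)$, $i\in\Z$, which is an eigenvector of the convolution in \eqref{eq:sub}. The two sequences differ only for $i\le0$ and $i\ge N$. For $1\le j<N$ this gives
\[
\Pi_\rho(\phi)h_j-\sum_{i\ne j}\rho^{|i-j|}h_i=(\rho^j+\rho^{N-j})\,\Sigma,
\qquad
\Sigma=\sum_{m\ge0}\rho^m\bigl(\sin((2-m)\phi)-h_m\bigr).
\]
We have $h_m\le(m+2)\phi$ for $m\ge1$, and $\sin((2-m)\phi)\ge-(m-2)\phi$ for $m\ge2$. Since $\rho<0.34$ and $\phi\le\pi/25$,
\[
\Sigma\ge\sin2\phi-\phi\Bigl(\frac{\rho+\rho^3}{(1-\rho)^2}+\frac{2\rho}{1-\rho}\Bigr)\ge\sin2\phi-1.91\phi>0 .
\]
Let $t>0$ be the maximum of $w_j/h_j$ over $1\le j<N$, so that $w\le th$. At an index where it is attained, \eqref{eq:sub} gives $th_j\le\kappa\Pi_\rho(\phi)\,th_j<th_j$, a contradiction.

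(2) Put $\theta=\pi/n$ and $\rho=\sqrt{\Delta(\kappa,\theta)}\le\sqrt\delta$, so that $\kappa\Pi_\rho(\theta)=1$. Let $T$ be the matrix of order $n-1$ with zero diagonal and off-diagonal entries $\rho^{|i-j|}$, and let $\mu$ be its Perron root. For the positive vector $s_j=\sin j\theta$, $1\le j<n$, a similar comparison gives
\[
(Ts)_j=\Pi_\rho(\theta)s_j+(\rho^j+\rho^{n-j})\,\frac{\rho\sin\theta}{1-2\rho\cos\theta+\rho^2}>\frac{s_j}\kappa .
\]
Hence $\kappa\mu>1$. With $D(\lambda)=\operatorname{diag}(\lambda,\dots,\lambda^{n-1})$, define
\[
F(\lambda)=[1]\oplus\Bigl(\kappa^{-1}D(\lambda)(I-T/\mu)D(\lambda)^{-1}+\zeta g(\lambda)e_1e_1^T\Bigr).
\]
For $l\ne0$ we have $\norm{B_l}\le(\kappa\mu)^{-1}\rho^{|l|}+|\zeta g_l|$, which is at most $\delta^{|l|/2}$ if $|\zeta|$ is small enough. We can choose such a $\zeta\ne0$ with $|\kappa^{-1}+\zeta g_0|=\kappa^{-1}$. Then $\norm{B_0}=1$ and $\kappa(B_0)=\kappa$, so $F\in\mathcal C_n(\kappa,\delta)$. By the Perron--Frobenius theorem, $I-T/\mu$ is singular and its proper principal minors are positive. Expanding in the perturbed entry shows that $\det F$ is a nonzero multiple of $g$.

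The last assertion follows from (1), from (2) with $g=0$, and from \eqref{eq:expansion}.
\end{proof}

Taking $g=\lambda^m$ in (2), we obtain a series in $\mathcal C_n(\kappa,\delta)$ that has no eigenvalues and has $\nu_F\equiv m$, for any integer $m$. Thus $\eps_0/n^2$ in Theorem~\ref{thm:count} cannot be replaced by any quantity of larger order, whichever circles are used for the count.

\section{Conclusion}

For nondegenerate data consisting of all the norms of the coefficients and finitely many condition numbers, we have found the exact number of eigenvalues that can be guaranteed in large dimension. It is the number given by Pellet's inequality. In particular, the threshold $(1+2\kappa)^{-2}$ of~\cite{nst,nnr} is needed, in a dimension-free statement, not only to separate eigenvalues but also to know that there are any. For a fixed size, it can be relaxed for counting purposes by a relative amount of order exactly $n^{-2}$.

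These lower bounds do not apply to tests that use further information, such as the norms $\norm{B_k^{-1}B_j}$ at several indices $k$, as in~\cite{bns}, or the determinants of the coefficients. We have not optimized $\eps_0$, nor estimated $n_0$. Finally, Example~\ref{ex:infinite} leaves open whether Theorem~\ref{thm:main} extends to infinitely many condition numbers when Pellet's inequality fails by a uniform margin.

\end{document}
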